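# Predictive Isotropy in Nonlinear JEPA: Exact Minimax Limits for High-Dimensional Gaussian Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limiting minimax risk of a nonlinear Joint-Embedding Predictive Architecture (JEPA) with a frozen teacher, Gaussian noise, and a Gaussian context of dimension $p\to\infty$. The ideal prediction may be any map into a fixed space $\mathbb R^d$ whose law is $\nu$ and whose average Jacobian norm is at most $R$, up to a vanishing tolerance. For sample sizes $p^k\ll n\ll p^{k+1}$, the limit is the value of a variational problem that does not involve $p$. Empirical risk minimization approaches this value with an embedding dimension independent of $p$.

Under a nuclear-norm budget, the function-space form of weight decay, we find the exact exponent at which learning begins. For centered laws of total variance $d$, a log-likelihood gain over the collapsed predictor can be guaranteed when $n\gg p^{k^\star}$ and cannot when $n\ll p^{k^\star}$, where
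$$k^\star=\left\lfloor R^2\big/\big(d-\tfrac12W_2^2(\nu,N(0,I_d))\big)^2\right\rfloor .$$
Isotropic Gaussian predictions therefore minimize the exponent. For the squared loss they are not optimal in general, and under a Frobenius budget Gaussian laws are the hardest.

## 1 Introduction

We study how the distribution of a JEPA's predictions governs what can be learned from a finite sample. A JEPA predicts a teacher's embedding of a target by composing an encoder with a predictor [2]. LeJEPA regularizes the encoder toward an isotropic Gaussian [3]. Lin, Liu and Hu [1] argue that the isotropy which matters is that of the *prediction*. They show that a flat predictive spectrum minimizes an upper bound on the excess risk of empirical risk minimization (ERM), and they propose a regularizer that makes predictions Gaussian.

Their analysis assumes a linear end-to-end map, so it detects only the covariance of the prediction. The Gaussian shape is chosen by a maximum-entropy principle, and nonlinear feature learning is left open. We ask:

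(Q1) Can a nonlinear prediction pass through a small Gaussian embedding without a larger Jacobian cost?

(Q2) What is the smallest risk that any learner can guarantee for a given law of the predictions?

(Q3) Is the isotropic Gaussian the best such law?

We assume a frozen teacher, a Gaussian context in $\mathbb R^p$, Gaussian noise, and a fixed output dimension. Suppose that the ideal prediction has law $\nu$ and Jacobian cost at most $R$, and that $p^k\ll n\ll p^{k+1}$. Up to a vanishing tolerance in the two constraints, we prove
$$\text{minimax risk}\ \longrightarrow\ \sup_G\Big\{\underbrace{\mathbb E\,U\big(\mathrm{Law}(G(X,X')\mid X)\big)}_{\text{uncertainty left after learning }X}\ :\ G(X,X')\sim\nu,\ \ \underbrace{\mathcal C_k(G)}_{\text{cost}}\le R\Big\}.$$
Here $X$ and $X'$ are independent Gaussian features, and $U(\mu)$ is the risk of the best constant forecast for the law $\mu$. The cost $\mathcal C_k$ multiplies derivatives in $X'$ by $\sqrt{k+1}$. This factor is the exact price of hiding a feature from $n$ samples.

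For (Q1), every map of bounded cost is close to a predictor acting on boundedly many nearly Gaussian polynomial features (Theorem 3.1). For (Q2), features of degree at most $k$ can be learned, while features of degree $k+1$ can be hidden (Theorem 3.3). For (Q3), the answer is yes for the onset of learning under weight decay (Theorem 4.2), and no for the squared loss (Proposition 4.4).

**Contribution.** In the setting above, we obtain three results.

- **Exact Minimax Limit.** One formula covers every prediction law with finite variance, a family of Jacobian penalties, and the squared, logarithmic and transport losses. We do not assume that the target has a low-dimensional or hierarchical structure.
- **A Risk-Based Case for Gaussian Predictions.** Under the nuclear-norm cost and at fixed total variance, the sample exponent depends on $\nu$ only through its Wasserstein distance to the isotropic Gaussian. For the transport loss we obtain every step of the learning curve in closed form.
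- **Limits of Predictive Isotropy.** Under the squared loss and the Frobenius cost, the spectrum of a Gaussian prediction has no effect on the limit, and no law is harder than a Gaussian.

**Roadmap.** Section 2 sets up the model. Section 3 states the minimax theory, and Section 4 compares prediction laws. Section 5 summarizes. Sections A to C contain background results, related work, and proofs.

## 2 Preliminaries

Write $\gamma_m=N(0,I_m)$, $W_2$ for the quadratic Wasserstein distance, and $P_t$ for the Ornstein–Uhlenbeck semigroup. All laws have a finite second moment $m_2$. The notation $n\ll p^k$ means $n/p^k\to0$.

**Assumption 2.1** (Frozen teacher and Gaussian context)**.** The learner sees $n$ independent copies of
$$Z\sim\gamma_p,\qquad Y=h(Z)+\sigma\xi,\qquad \xi\sim\gamma_d\ \text{ independent of }Z.$$
The ideal prediction $h\in L^2(\gamma_p;\mathbb R^d)$ is unknown. We fix $d$ and $\sigma>0$ and let $p\to\infty$.

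This is a nonlinear version of the Gaussian model in [1, Proposition 4.3], written in coordinates on the predictive range.

**Definition 2.2** (Jacobian cost)**.** Fix a Schatten norm $\|\cdot\|$ and $\kappa\in[1,2]$, and set
$$\mathcal C(h):=\sup_{t>0}\big(\mathbb E\|\nabla P_th(Z)\|^\kappa\big)^{1/\kappa}.$$
For Sobolev maps this equals $(\mathbb E\|\nabla h\|^\kappa)^{1/\kappa}$. We write $\mathcal C_*$ for the nuclear norm with $\kappa=1$, and $\mathcal C_F$ for the Frobenius norm with $\kappa=2$.

The cost $\mathcal C_*$ represents weight decay on both the encoder and the predictor. For a linear map $B$, it is the minimum of $\frac12(\|W\|_F^2+\|A\|_F^2)$ over factorizations $B=WA$. Scarvelis and Solomon [4] extend this equivalence to Jacobian penalties on nonlinear factors.

We consider the class
$$\mathcal H_p^\varepsilon(\nu,R):=\big\{h:\ W_2(\mathrm{Law}\,h(Z),\nu)\le\varepsilon,\ \ \mathcal C(h)\le R+\varepsilon\big\}.$$

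**Definition 2.3** (Loss and risk)**.** A *loss* is a sequence $\ell_1,\ell_2,\dots$ of continuous nonnegative functions on $\mathbb R^d$, one for each available forecast, each of at most quadratic growth. We require that $U(\mu):=\inf_i\int\ell_i\,d\mu$ satisfy
$$|U(\mu)-U(\mu')|\le C\big(1+\sqrt{m_2(\mu)}+\sqrt{m_2(\mu')}\big)W_2(\mu,\mu').\tag{2.1}$$
A *rule* $\iota:\mathbb R^p\to\mathbb N$ has risk $\mathbb E\,\ell_{\iota(Z)}(h(Z))$. The minimax risk $\mathcal M^\varepsilon_{n,p}(\nu,R)$ is the infimum, over all learners, of the largest expected risk on $\mathcal H^\varepsilon_p(\nu,R)$.

The learner knows $\nu$ and $R$, so it may use any regularizer built from them. A *collapsed* rule ignores the context, and the best collapsed risk under $\nu$ is $U(\nu)$. We use three losses. In each, separability lets us keep countably many forecasts without changing $U$.

(i) *Squared loss.* Here $\ell_a(y)=|y-a|^2$, and $U$ is the total variance. The risk is the usual excess risk of JEPA.

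(ii) *Log loss.* Here $\ell_q(y)=\mathrm{KL}(N(y,\sigma^2I)\,\|\,q)$, where $q$ is a finite mixture of laws $N(a,\sigma^2I)$. The risk is the negative test log-likelihood up to a constant. With $\mathrm H$ denoting entropy, $U(\mu)=\mathrm H(\mu*N(0,\sigma^2I))-\mathrm H(N(0,\sigma^2I))$. It satisfies (2.1) by [6].

(iii) *Transport loss.* Here $\ell_\psi(y)=\psi(y)+\mathbb E\psi^*(\xi)$, where $\psi^*$ is the convex conjugate of $\psi$. This is the loss of vector quantile regression [5], and it scores the stochastic prediction $\nabla\psi^*(\xi)$. By Kantorovich duality, $U$ is the *maximal correlation*
$$\mathcal W(\mu):=\max\{\mathbb E\langle H,\xi\rangle:\ H\sim\mu,\ \xi\sim\gamma_d\}=\tfrac12\big(m_2(\mu)+d-W_2^2(\mu,\gamma_d)\big),\tag{2.2}$$
where the maximum is over couplings. It is $\sqrt d$-Lipschitz in $W_2$.

## 3 Main Theory

Section 3.1 extracts a Gaussian embedding from an arbitrary prediction. Section 3.2 shows which features can be hidden. Section 3.3 matches the two bounds.

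### 3.1 A Gaussian Bottleneck

Lin, Liu and Hu obtain a Gaussian embedding through a measurable change of coordinates, with no control on derivatives [1, Theorem 4.6]. The next result controls both the cost and the embedding dimension. It builds on decomposition theorems for Gaussian polynomials [7–9].

**Theorem 3.1** (Gaussian bottleneck)**.** Let $h_i\in\mathcal H_{p_i}^{\varepsilon_i}(\nu,R)$ with $\varepsilon_i\to0$, and let $\delta>0$. There are positive integers $k_1,\dots,k_r$, a smooth compactly supported predictor $G:\mathbb R^r\to\mathbb R^d$, and encoders $f_i:\mathbb R^{p_i}\to\mathbb R^r$ such that, along a subsequence:

(i) the $j$-th coordinate of $f_i$ is a polynomial of degree $k_j$, and $f_i(Z)\to\gamma_r$ in law;

(ii) $\limsup_i\|h_i-G\circ f_i\|_{L^2}\le\delta$;

(iii) $\lim_i\mathcal C(G\circ f_i)=\big(\int\|\nabla G\,\mathrm{diag}(\sqrt{k_j})\|^\kappa\,d\gamma_r\big)^{1/\kappa}\le R+\delta$.

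*Proof.* Section C.1 gives the argument. □

Because the statement holds for every sequence, the embedding dimension needed for accuracy $\delta$ is bounded uniformly in $p$ once $\varepsilon$ is small.

### 3.2 The Price of a Hidden Feature

Let $G:\mathbb R^a\times\mathbb R^b\to\mathbb R^d$ be Lipschitz and let $(X,X')\sim\gamma_{a+b}$. Write $\nu^G$ for the law of $G(X,X')$ and $\nu^G_x$ for the law of $G(x,X')$. For an integer $k\ge0$, set
$$\mathcal C_k(G):=\Big(\mathbb E\big\|\big[\nabla_xG,\ \sqrt{k+1}\,\nabla_{x'}G\big]\big\|^\kappa\Big)^{1/\kappa}.$$

**Proposition 3.2** (Hidden features)**.** Under Assumption 2.1, if $n\ll p^{k+1}$ and $R>\mathcal C_k(G)$, then for every loss
$$\liminf_{p\to\infty}\mathcal M^0_{n,p}(\nu^G,R)\ge\mathbb E\,U(\nu_X^G).$$

*Proof.* Section C.2 gives the argument. □

The hard instances have the form $G\circ f$ with $f(Z)$ exactly standard Gaussian. The lower bound therefore persists when the learner knows the predictor $G$ and knows that the true embedding is isotropic Gaussian.

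### 3.3 The Minimax Limit

Call $G$ *$\varepsilon$-admissible* if $W_2(\nu^G,\nu)\le\varepsilon$ and $\mathcal C_k(G)\le R+\varepsilon$. The dimensions $a,b$ are unrestricted. Call $(\nu,R)$ *feasible* if such maps exist for every $\varepsilon>0$. Define
$$V_k^\varepsilon:=\sup_{G\ \varepsilon\text{-admissible}}\mathbb E\,U(\nu^G_X),\qquad V_k(\nu,R):=\lim_{\varepsilon\downarrow0}V_k^\varepsilon .$$
Since $U$ is concave and continuous, $V_k(\nu,R)\le U(\nu)$.

**Theorem 3.3** (Exact minimax limit)**.** Under Assumption 2.1, fix a cost, a loss, a feasible pair $(\nu,R)$, and an integer $k\ge0$.

(i) If $n\gg p^k$, then $\displaystyle\lim_{\varepsilon\downarrow0}\limsup_{p\to\infty}\mathcal M^\varepsilon_{n,p}(\nu,R)\le V_k(\nu,R)$.

(ii) If $n\ll p^{k+1}$, then $\displaystyle\lim_{\varepsilon\downarrow0}\liminf_{p\to\infty}\mathcal M^\varepsilon_{n,p}(\nu,R)\ge V_k(\nu,R)$.

For every $\delta>0$, the bound in (i) is attained within $\delta$ by joint ERM, with a noise-corrected loss, over predictors and polynomial encoders of degree at most $k$. The embedding dimension does not depend on $p$.

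*Proof.* Section C.3 gives the argument. □

For the squared loss the noise correction is a constant, so the learner is ordinary least squares.

## 4 Predictive Isotropy

We now compare prediction laws at a common budget and a common total variance. As in [1, Theorem 4.2], this compares learning problems whose ideal predictions have different laws.

### 4.1 Optimality Condition

Let $\nu$ not be a point mass, and let $R\ge\mathcal W(\nu)$. Set $s_0(\nu):=1$ and
$$k^\star(\nu):=\Big\lfloor\frac{R^2}{\mathcal W(\nu)^2}\Big\rfloor,\qquad s_k(\nu):=\min\Bigg\{1,\sqrt{\frac1k\Big(\frac{R^2}{\mathcal W(\nu)^2}-1\Big)}\Bigg\}\quad(k\ge1).$$
Thus $s_k(\nu)<1$ exactly when $k\ge k^\star(\nu)$. For the log loss, let $\mathcal I_k(\nu):=U(\nu)-V_k(\nu,R)$. This is the log-likelihood gain over collapse that a learner can guarantee.

**Theorem 4.1** (Learning curve under weight decay)**.** For the cost $\mathcal C_*$, the pair $(\nu,R)$ is feasible and the following hold.

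(i) If $k<k^\star(\nu)$, then $V_k(\nu,R)=U(\nu)$ for every loss.

(ii) For the transport loss, $V_k(\nu,R)=s_k(\nu)\,\mathcal W(\nu)$.

(iii) For the log loss, $\mathcal I_k(\nu)>0$ if and only if $k\ge k^\star(\nu)$. Moreover, $\mathcal I_k(\nu)\le d\log(1/s_k(\nu))$.

*Proof.* Section C.4 gives the argument. □

By Theorem 3.3, no learner can guarantee a fixed improvement on collapse when $n\ll p^{k^\star}$, whatever the loss. When $n\gg p^{k^\star}$, ERM does so for the log and transport losses. Part (ii) identifies $s_k(\nu)$ as the transport risk relative to collapse.

**Theorem 4.2** (Optimality of isotropic Gaussian predictions)**.** Take the cost $\mathcal C_*$ and $R\ge d$. Among centered laws on $\mathbb R^d$ of total variance $d$,
$$\mathcal W(\nu)=d-\tfrac12W_2^2(\nu,\gamma_d),\tag{4.1}$$
and the following hold.

(i) The law $\gamma_d$ minimizes $k^\star$, and it is the only law that does so for every $R\ge d$.

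(ii) For each $k\ge k^\star(\gamma_d)$, it uniquely minimizes the relative transport risk $s_k$.

(iii) For each such $k$, $\mathcal I_k(\gamma_d)\ge d\log\frac1{s_k(\gamma_d)+\sigma}$. Hence $\mathcal I_k(\gamma_d)>\mathcal I_k(\nu)$ whenever $\sigma<s_k(\nu)-s_k(\gamma_d)$.

*Proof.* Section C.5 gives the argument. □

A Gaussian prediction with covariance eigenvalues $\lambda_j$ has $\mathcal W=\sum_j\sqrt{\lambda_j}$, which a flat spectrum maximizes at fixed trace. This recovers the condition of [1]. Equation (4.1) also separates laws with the same covariance, so it justifies the Gaussian shape through a risk.

**Remark 4.3** (Binary targets)**.** Let $d=1$, let $\nu$ be uniform on $\{\pm1\}$, and let $R=2A$. The class contains the signed indicators of all balanced sets of Gaussian perimeter at most $A$. Its exponent is $k^\star=\lfloor2\pi A^2\rfloor$. For comparison, the low-degree algorithm of [12] learns such sets to constant accuracy from $p^{O(A^2)}$ samples.

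### 4.2 The Squared Loss

The squared loss rewards only knowledge of the conditional mean, and this changes the ranking of laws. Let $\tau$ be the total variance of $\nu$. Let $\Delta(\nu)$ be its $W_2$ distance to the set of Gaussian laws, including degenerate ones.

**Proposition 4.4** (Gaussian predictions under the squared loss)**.** Take the squared loss and $k\ge1$.

(i) For the cost $\mathcal C_F$ and every feasible pair,
$$V_k(\nu,R)\le\min\Big\{\tau,\ \frac{R^2-\tau-\Delta(\nu)^2}{k}\Big\},$$
with equality for every Gaussian law. If $\tau\le R^2\le(k+1)\tau$, the hardest laws of total variance $\tau$ are exactly the Gaussians.

(ii) For the cost $\mathcal C_*$, $d=1$ and $R>1$, the uniform law on $\{\pm1\}$ has $V_k\le R\sqrt{\pi/(2k)}$. In contrast, $V_k(\gamma_1,R)\ge c_R\sqrt{(\log k)/k}$ for some $c_R>0$ and all large $k$.

*Proof.* Section C.6 gives the argument. □

## 5 Concluding Remarks

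For high-dimensional Gaussian contexts, a prediction of bounded Jacobian cost is approximately a function of finitely many Gaussian features. Each feature has a degree, which sets both its cost and its worst-case sample complexity. This gives the minimax limit between consecutive powers of the dimension (Theorem 3.3). Under the nuclear-norm budget, isotropic Gaussian predictions are the most expensive to hide, so they escape collapse at the smallest exponent (Theorem 4.2). Their optimality does not extend to the squared loss (Proposition 4.4).

## References

[1] T. Y. L. Lin, H. Liu, and J. Y.-C. Hu. On JEPA isotropy. *NeurIPS*, 2026.

[2] Y. LeCun. A path towards autonomous machine intelligence. OpenReview, 2022.

[3] R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544.

[4] C. Scarvelis and J. Solomon. Nuclear norm regularization for deep learning. *NeurIPS*, 2024.

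[5] G. Carlier, V. Chernozhukov, and A. Galichon. Vector quantile regression: An optimal transport approach. *Ann. Statist.*, 2016.

[6] Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory*, 2016.

[7] D. Kane. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.*, 2017.

[8] A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

[9] R. Herry, D. Malicet, and G. Poly. Limit distributions for polynomials with independent and identically distributed entries. Preprint, 2024.

[10] A. De, E. Mossel, and J. Neeman. Noise stability is computable and approximately low-dimensional. *CCC*, 2017.

[11] *Synthetic geometry of measure-valued maps.* arXiv:2612.50625.

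[12] A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

[13] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[14] W. Lu, J. Ding, H. Zhang, and Q. Lin. On the Pinsker bound of inner product kernel regression in large dimensions. Preprint, 2024.

[15] Z. Wang, E. Nichani, and J. D. Lee. Learning hierarchical polynomials with three-layer neural networks. *ICLR*, 2024.

[16] I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus.* Cambridge, 2012.

[17] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

[18] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[19] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

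[20] D. Cordero-Erausquin. On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities. arXiv:1801.04862.

[21] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.

[22] H.-B. Chen, F.-H. Ho, and V. Issa. Free energy of non-convex vector spin glasses. arXiv:2610.18744.

[23] *Sullivan's multi-bubble isoperimetric conjecture and its spherical analogue.* arXiv:2612.10723.

[24] A. Xu. Good views are not enough: Global counterexamples for Gaussian-regularized JEPAs. arXiv:2611.12137.

[25] L. Nicollier et al. Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656.

# Appendix

## A Supplementary Theoretical Backgrounds

### A.1 Standard Gaussian Facts

**Wiener chaos [16].** The $m$-th chaos is the eigenspace of $N=-\Delta+z\cdot\nabla$ with eigenvalue $m$. Its elements are $I_m(T)$ for symmetric $m$-tensors $T$, with $\mathbb E I_m(T)^2=m!\|T\|^2$. The product formula gives
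$$\mathbb E[I_m(T)I_j(A)I_{m-j}(B)]=m!\,\langle T,A\otimes B\rangle,\tag{A.1}$$
$$\nabla I_m(T)\cdot\nabla I_{m'}(T')=\sum_{j=1}^{\min(m,m')}c_{m,m',j}\,I_{m+m'-2j}(T\,\widetilde\otimes_j\,T'),\tag{A.2}$$
where $\widetilde\otimes_j$ contracts $j$ indices and symmetrizes. By hypercontractivity, all finite $L^q$ norms are equivalent on polynomials of bounded degree. None of the constants depends on the dimension.

**Transport [17, 18].** Every law on $\mathbb R^d$ is the image of $\gamma_d$ under the gradient $T$ of a convex function. Every such gradient is an optimal coupling. If $T$ is Lipschitz, then
$$\mathcal W(\mathrm{Law}\,T(\xi))=\mathbb E\langle\xi,T(\xi)\rangle=\mathbb E\,\mathrm{tr}\nabla T(\xi).\tag{A.3}$$
Talagrand's inequality states that $W_2^2(\mu,\gamma_m)\le2\,\mathrm{KL}(\mu\|\gamma_m)$. By (2.2), it reads $\mathrm H(\mu)\le\mathrm H(\gamma_d)+\mathcal W(\mu)-d$ on $\mathbb R^d$. Optimizing over dilations of $\mu$ gives
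$$\mathrm H(\mu)\le\mathrm H(\gamma_d)+d\log(\mathcal W(\mu)/d).\tag{A.4}$$

### A.2 Nuclear-Norm Isoperimetry

The next inequality is known [11, Proposition 4.5]. For $d=1$ it is the Gaussian isoperimetric inequality. Since the general case is recent, we include a proof. Related concavity results appear in [22, 23], and the semigroup step follows [21].

**Lemma A.1.** For Lipschitz $F:\mathbb R^b\to\mathbb R^d$ and $\xi\sim\gamma_b$, we have $\mathcal W(\mathrm{Law}\,F(\xi))\le\mathbb E\|\nabla F(\xi)\|_*$.

*Proof.* Fix a simplex with vertices $v_0,\dots,v_m\in\mathbb R^m$. For $y$ in its interior, let $\mu_y$ be the law on the vertices with mean $y$. Set
$$u_\Sigma(z)=\int\max_i\langle v_i,z+\Sigma^{1/2}x\rangle\,d\gamma_m(x),\qquad w(\Sigma,y)=\min_z\,[u_\Sigma(z)-\langle z,y\rangle].$$
By duality, $w(\Sigma,y)$ is the maximal correlation between $\mu_y$ and $N(0,\Sigma)$. For $\Sigma\succ0$, the function $u_\Sigma$ is smooth with positive definite Hessian.

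*Concavity in $\Sigma$.* A positive definite matrix function $g$ is *N-log-concave* if
$$\sum_{j,l}\big\langle(\partial_{jl}g-\partial_lg\,g^{-1}\partial_jg)a_j,a_l\big\rangle\le0\quad\text{for all vectors }a_j.$$
Multiplication by a positive log-concave scalar function preserves this property. By Raufi's theorem [20, Theorem 1], so does integrating out variables, provided the integral is finite. For $g=\nabla^2u$, the property says
$$\nabla^4u[S,S]\le\nabla^3u[S]^\top(\nabla^2u)^{-1}\nabla^3u[S]\quad\text{for all symmetric }S.\tag{A.5}$$

Take $u(z)=\log\sum_ie^{\beta\langle v_i,z\rangle}$. Its derivatives are the cumulants of a random point $V\in\{\beta v_i\}$, with covariance $C$. Put $Q=\langle S(V-\mathbb EV),V-\mathbb EV\rangle$. The left side of (A.5) is $\mathrm{Var}\,Q-2\,\mathrm{tr}((SC)^2)$. The right side is $\mathrm{Var}\,Q$, because every function on the vertices is affine. So (A.5) holds. Convolving with $N(0,\Sigma)$, dividing by $\beta$, and letting $\beta\to\infty$ proves it for $u_\Sigma$.

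At the minimizer $z$, let $c=(\nabla^2u_\Sigma)^{-1}\nabla^3u_\Sigma[S]$. The function
$$t\mapsto u_{\Sigma+tS}(z-tc/2)-\langle z-tc/2,y\rangle$$
touches $w(\Sigma+tS,y)$ from above at $t=0$. By the heat equation and (A.5), its second derivative there is nonpositive. Hence $w$ is concave in $\Sigma$.

*A first-moment bound.* Write $w(y)=w(I,y)$, and let $L=\nabla^2u_I$ at the minimizer. Then $\nabla_y^2w=-L^{-1}$ and $\partial_\Sigma w=L/2$, and homogeneity gives $\mathrm{tr}L=w(y)$. By concavity,
$$w(\Sigma,y)\le\tfrac12w(y)+\tfrac12\mathrm{tr}(L\Sigma).$$
Couple $V\sim\mu_y$ with $\xi$ in any way, and put $M=\mathbb E[V\xi^\top]$. Applying the last bound to the Gaussian vector $L^{-1}M\xi$ gives $\mathrm{tr}(M^\top L^{-1}M)\le w(y)$.

*The semigroup step.* Let $F$ take values in a compact subset of the open simplex. Put $F_t=P_tF$ and $s=\sqrt{1-e^{-2t}}$. At each point, $\nabla F_t=e^{-t}M/s$ for a matrix $M$ as above, with $y=F_t$. Therefore
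$$\frac d{dt}\mathbb Ew(F_t)=\mathbb E\,\mathrm{tr}(\nabla F_t^\top L^{-1}\nabla F_t)\le\frac{e^{-2t}}{s^2}\,\mathbb Ew(F_t).$$
So $\mathbb Ew(F_t)/s$ decreases to $w(\mathbb EF)$. By continuity, every vertex-valued $F$ satisfies
$$\mathbb E\,\mathcal W\big(\mathrm{Law}(F(e^{-t}X+s\xi)\mid X)\big)\ge s\,\mathcal W(\mathrm{Law}\,F(\xi)),$$
where $X\sim\gamma_b$ is independent of $\xi$.

Both sides are continuous in $F\in L^2$ and invariant under isometric embeddings of the range. Any finite set becomes the vertex set of a simplex after a small perturbation in a higher dimension. Hence the inequality holds for all $F\in L^2$.

For Lipschitz $F$, divide by $s$ and let $t\to0$. The quotient $(F(e^{-t}X+s\xi)-F(X))/s$ tends to $\nabla F(X)\xi$ in $L^2$. Since $\mathcal W(N(0,JJ^\top))=\|J\|_*$, the lemma follows. □

## B Related Works and Discussion

**Isotropy in JEPA.** LeJEPA motivates Gaussian embeddings through downstream probes [3]. Later work examines which representations such population objectives select [24, 25]. Lin, Liu and Hu [1] study finite samples for linear maps and introduce predictive isotropy. We keep their frozen teacher and their comparison at fixed predictive variance. Our results cover nonlinear maps, all learners, and the whole law of the prediction.

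**Learning at polynomial sample sizes.** On high-dimensional spheres, rotation-invariant kernel methods learn essentially the part of a target of degree at most $k$ when $n$ lies between $p^k$ and $p^{k+1}$ [13]. Exact minimax constants are known there for balls defined by such kernels [14]. Guarantees for learning polynomial features assume a hierarchical target [15]. The surface-area upper bound of [12] leaves a constant factor in the exponent. In our result the hierarchy follows from the Jacobian budget, and the two bounds on the risk coincide. We know of no earlier exact minimax limit for these classes with a prescribed output law.

**Structure of Gaussian polynomials.** Kane [7] and De and Servedio [8] decompose a polynomial into boundedly many regular polynomials, which in [8] are nearly Gaussian. Herry, Malicet and Poly [9] describe the resulting limit laws, and [10] applies such decompositions to noise stability. The idea behind Theorem 3.1 belongs to these works and to the fourth-moment theory of [16]. Our version tracks the Jacobian cost, which lets it match Proposition 3.2.

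**Limitations.** The context and noise are Gaussian, the teacher is frozen, and $d$ and $R$ are fixed. The budget concerns Jacobians rather than the weights of a particular network. At $n\asymp p^k$, we only place the risk between $V_k$ and $V_{k-1}$. The compactness argument gives no explicit embedding dimension or convergence rate, and we do not show that the ERM is efficient.

## C Proofs of Main Text

### C.1 Proof of the Gaussian Bottleneck

*Proof of Theorem 3.1.* It suffices to prove the statement with a fixed multiple of $\delta$ in place of $\delta$. We use that $\mathcal C$ is a seminorm and that $\mathcal C(u)^2\le d\,\mathbb E\|\nabla u\|_F^2$.

*Step 1: reduction to polynomials.* Let $Z_\theta=Z\cos\theta+Z'\sin\theta$, where $Z'$ is an independent copy of $Z$. The derivative of $Z_\theta$ in $\theta$ is standard Gaussian and independent of $Z_\theta$. Integrating along this path as in [19], first for $P_th_i$ and then letting $t\to0$, gives
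$$\mathbb E|h_i(Z)-h_i(Z_\theta)|\le\theta\sqrt d\,\mathcal C(h_i).$$
The variables $|h_i(Z)|^2$ are uniformly integrable, because the laws of $h_i(Z)$ converge in $W_2$. So these differences tend to zero in $L^2$ as $\theta\to0$, uniformly in $i$. We can therefore fix $t>0$ with $\|h_i-P_th_i\|_{L^2}\le\delta$ for all $i$.

Let $u_i$ be the projection of $P_th_i$ onto the chaoses of degree at most $m_0$. The squared Sobolev norm of the remainder is at most $\sup_{j>m_0}(1+j)e^{-2tj}\|h_i\|_{L^2}^2$. For a large fixed $m_0$,
$$\|h_i-u_i\|_{L^2}\le2\delta,\qquad\mathcal C(u_i)\le R+\varepsilon_i+\delta.$$

*Step 2: primitive features.* Fix a free ultrafilter on the indices $i$. Consider sequences of scalar polynomials with bounded degree and bounded $L^2$ norm, with the inner product $\langle v,v'\rangle=\lim\mathbb E[v_iv_i']$ along the ultrafilter. Let $\mathcal A$ be the quotient by the null sequences.

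Then $\mathcal A=\bigoplus_m\mathcal A_m$, where $\mathcal A_m$ is the Hilbert-space ultraproduct of the $m$-th chaoses. By hypercontractivity, multiplication is well defined on $\mathcal A$ and continuous at bounded degree. The same holds for
$$\Gamma(v,v'):=\nabla v\cdot\nabla v'=\tfrac12\big(vNv'+v'Nv-N(vv')\big).$$

For $m\ge1$, call $f\in\mathcal A_m$ *primitive* if it is orthogonal to all products $vv'$ with $v\in\mathcal A_j$, $v'\in\mathcal A_{m-j}$ and $0<j<m$.

Write such an $f$ as $(I_m(T_i))_i$. Flatten $T_i$ into a matrix with $j$ indices on one side, and insert its top singular vectors into (A.1). This shows that the operator norm of the flattening tends to zero. Hence $\|T_i\,\widetilde\otimes_j\,T_i'\|\to0$ for $0<j<m$ and every bounded sequence $T_i'$.

Now let $f\in\mathcal A_m$ and $f'\in\mathcal A_{m'}$ be primitive, with $m\ge m'$. Every term of (A.2) vanishes in $\mathcal A$, except the constant term when $j=m=m'$. Thus $\Gamma(f,f')$ equals its mean:
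$$\Gamma(f,f')=m\langle f,f'\rangle.\tag{C.1}$$

*Step 3: primitives generate $\mathcal A$.* We claim that every element of degree at most $m$ is a limit of polynomials in primitives, each of total degree at most $m$ in $z$. This is clear for $m=0$.

For the inductive step, the orthogonal complement of the primitives in $\mathcal A_m$ is the closed span of the top-degree parts of the products $vv'$ above. Each such part is $vv'$ minus an element of lower degree. The inductive hypothesis and continuity of multiplication prove the claim.

At degree at most $m_0$, the Sobolev and $L^2$ norms are equivalent. Apply the claim to each coordinate of $(u_i)_i$, and orthonormalize within each degree. We obtain orthonormal primitives $f=(f^1,\dots,f^r)$ of degrees $k_1,\dots,k_r$, and a polynomial map $Q$, such that along the ultrafilter
$$\lim\|h_i-Q\circ f_i\|_{L^2}\le3\delta,\qquad\lim\mathcal C(Q\circ f_i)\le R+2\delta.$$

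*Step 4: the Gaussian limit.* For every polynomial $S$, integration by parts and (C.1) give
$$\lim\mathbb E[f_i^jS(f_i)]=\frac1{k_j}\lim\mathbb E\,\Gamma(f_i^j,S(f_i))=\lim\mathbb E\,\partial_jS(f_i).$$
This recursion determines the moments of $\gamma_r$. Only countably many limits are involved, so they all hold along an ordinary subsequence.

Along it, $f_i(Z)\to\gamma_r$ in law, and $\nabla f_i\nabla f_i^\top\to\mathrm{diag}(k_j)$ in $L^2$ by (C.1). All moments are bounded, and $\|J\|$ is a continuous function of $JJ^\top$. This proves the identity in (iii), both for $Q$ and for any smooth compactly supported map.

Finally, let $G$ be $Q$ multiplied by a smooth cutoff. For a wide enough cutoff, the limiting error and the limiting cost each change by at most $\delta$. □

### C.2 Proof of the Hidden-Feature Bound

*Proof of Proposition 3.2.* We build a prior on the class and bound its Bayes risk from below. Adding an unused variable, we may assume $b\ge1$.

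*Step 1: the encoder.* Let $X$ be the first $a$ coordinates of $Z$. From the others, form $b(k+1)$ disjoint blocks of size $q=\lfloor(p-a)/(b(k+1))\rfloor$. Name them $Z^{j,1},\dots,Z^{j,k},\zeta^j$ for $j\le b$.

Let $\Theta=(\Theta_1,\dots,\Theta_b)$, with $\Theta_j\in\mathbb R^{q\times q^k}$, have the standard Gaussian law $\pi$. Define
$$w_j=\Theta_j(Z^{j,1}\otimes\cdots\otimes Z^{j,k}),\qquad X'_{\Theta,j}=\Big\langle\zeta^j,\frac{w_j}{|w_j|}\Big\rangle,\qquad h_\Theta=G(X,X'_\Theta).$$
An empty tensor product equals $1$. For almost every $\Theta$, the vector $(X,X'_\Theta)$ has law exactly $\gamma_{a+b}$, because $\zeta^j$ is independent of $w_j$. Hence $h_\Theta(Z)\sim\nu^G$.

*Step 2: the cost.* Fix $j$ and omit it from the notation. The gradient of $X'_\Theta$ in $\zeta$ has norm one. Its gradient in $Z^l$ is $M_l^\top\zeta^\perp/|w|$, where $M_l=\partial w/\partial Z^l$ and $\zeta^\perp$ is the part of $\zeta$ orthogonal to $w$.

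Write $M_l=M\prod_{l'\ne l}|Z^{l'}|$ and $e=Z^l/|Z^l|$. The matrix $M$ is standard Gaussian and independent of $Z$. The vector $w$ is parallel to $Me$, and $M(I-ee^\top)$ is independent of $Me$. Therefore
$$|\nabla_{Z^l}X'_\Theta|^2=\frac{|M^\top\zeta^\perp|^2}{|Z^l|^2|Me|^2}\ \overset{\text{law}}=\ \frac{\chi^2_{q-1}\,\chi^2_{q-1}}{\chi^2_q\,\chi^2_q},$$
with four independent factors. This tends to $1$ in $L^1$.

These formulas give the weak derivatives for $q\ge3$ and almost every $\Theta$. To see this, replace $|w|$ by $\sqrt{|w|^2+\eta}$ and let $\eta\to0$, with the square-integrable bound $|\zeta|\,\|M_l\|_F/|w|$.

Thus $|\nabla X'_{\Theta,j}|\to\sqrt{k+1}$ in $L^2(\pi\otimes\gamma_p)$. Different features depend on disjoint blocks, so their gradients are orthogonal. Since $G$ is Lipschitz, the chain rule gives $\mathcal C(h_\Theta)\to\mathcal C_k(G)$ in probability.

The event $E=\{\mathcal C(h_\Theta)\le R\}$ therefore has probability tending to one. We use the prior $\pi(\cdot\mid E)$, which is supported on $\mathcal H_p^0(\nu^G,R)$.

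*Step 3: the posterior.* Let $\mathcal S$ be the sample, together with any randomness of the learner, and let $\pi_{\mathcal S}$ be the posterior. Comparing each observation with pure noise gives
$$\mathbb E\,\mathrm{KL}(\pi_{\mathcal S}\|\pi)=I(\Theta;\mathcal S)+\log\frac1{\pi(E)}\le\frac{n\,m_2(\nu^G)}{2\sigma^2}+o(1).$$
By Talagrand's inequality, there is a coupled parameter $\widetilde\Theta\sim\pi$, independent of $\mathcal S$, with
$$\mathbb E\|\Theta-\widetilde\Theta\|_F^2=O(n+1)=o(q^{k+1}).$$

Take an independent test context $Z$. The tensor $Z^{j,1}\otimes\cdots\otimes Z^{j,k}$ has identity second moment, so $\mathbb E|w_j-\widetilde w_j|^2=o(q^{k+1})$. Also $|\widetilde w_j|^2/q^{k+1}\to1$ in probability. The two unit vectors thus approach each other. Averaging over $\zeta^j$ gives $\mathbb E|X'_\Theta-X'_{\widetilde\Theta}|^2\to0$.

Now set
$$X''_j=\frac{\langle\zeta^j,\widetilde w_j\rangle}{|\zeta^j|\prod_l|Z^{j,l}|}.$$
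Conditionally on $(\mathcal S,Z)$, the vector $X''$ has law $\gamma_b$. The ratio $X'_{\widetilde\Theta,j}/X''_j$ tends to one in probability, and both variables are standard normal. Hence $\mathbb E|X'_\Theta-X''|^2\to0$.

Let $\mu_p$ be the conditional law of $h_\Theta(Z)$ given $(\mathcal S,Z)$. Since $G$ is Lipschitz, $\mathbb EW_2^2(\mu_p,\nu_X^G)\to0$. Every learner has Bayes risk at least $\mathbb EU(\mu_p)$, and this tends to $\mathbb EU(\nu_X^G)$ by (2.1). □

### C.3 Proof of the Minimax Limit

*Proof of Theorem 3.3.* For (ii), let $G$ be $\varepsilon/2$-admissible. Then $\mathcal H^0_p(\nu^G,R+\varepsilon)\subseteq\mathcal H^\varepsilon_p(\nu,R)$. Proposition 3.2, followed by a supremum over $G$, gives $\liminf_p\mathcal M_{n,p}^\varepsilon\ge V_k^{\varepsilon/2}\ge V_k$.

For (i), let $\mathcal F_r$ be the class of rules $\iota(z)=g(\mathrm{sign}\,f(z))$. The encoder $f$ consists of $r$ polynomials of degree at most $k$. The predictor is any map $g:\{\pm1\}^r\to\{1,\dots,r\}$. These classes increase with $r$.

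*Step 1: approximation.* Fix $\delta>0$. We claim that, for some $r$ and all $p$, every $h\in\mathcal H_p^{1/r}(\nu,R)$ admits a rule in $\mathcal F_r$ with risk at most $V_k+\delta$.

Suppose not, and let $h_i$ be a counterexample for $r=i$. Apply Theorem 3.1 with a small accuracy $\eta$. Along a further subsequence, $(f_i(Z),h_i(Z))$ converges in law to $(X,X',H)$. Here $X$ collects the features of degree at most $k$, and $X'$ collects the rest. We have
$$(X,X')\text{ standard Gaussian},\qquad H\sim\nu,\qquad\mathbb E|H-G(X,X')|^2\le\eta^2.$$

The degrees are at least $1$ in $X$ and at least $k+1$ in $X'$. A Schatten norm of $J$ is increasing in $JJ^\top$, so $\mathcal C_k(G)\le R+\eta$. Thus $G$ is $\eta$-admissible. By (2.1) and Cauchy–Schwarz,
$$\mathbb EU(\mathrm{Law}(H\mid X))\le V_k^\eta+C'\eta,$$
where $C'$ depends only on $\nu$ and the loss. Choose $\eta$ so that the right side is below $V_k+\delta/2$.

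Select measurably a nearly optimal forecast for each value of $X$. Each $\ell_j(H)$ is integrable. We may therefore restrict the selection to finitely many forecasts, and then make it constant on the cells of a finite coordinate grid, at arbitrarily small cost. This gives a grid rule $j(\cdot)$ with $\mathbb E\ell_{j(X)}(H)<V_k+\delta$.

Apply this rule to the features of $f_i$ that have degree at most $k$. The result lies in $\mathcal F_{r_0}$ for a fixed $r_0$, since each grid threshold is the sign of such a polynomial. The cell boundaries are null for $X$, and $|h_i(Z)|^2$ is uniformly integrable. The risks therefore converge to $\mathbb E\ell_{j(X)}(H)$. This contradicts the choice of $h_i$ for large $i$ and proves the claim.

*Step 2: noise correction.* Fix $r$ from Step 1. Trigonometric polynomials are dense in $L^1(\nu)$, so we can choose such functions $\bar\ell_1,\dots,\bar\ell_r$ with
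$$\sum_{j\le r}\int|\bar\ell_j-\ell_j|\,d\nu<\delta.$$
The integrands are continuous with at most quadratic growth. For small $\varepsilon\le1/r$, the same inequality therefore holds for every law within $\varepsilon$ of $\nu$.

Multiply the coefficient at frequency $\omega$ by $e^{\sigma^2|\omega|^2/2}$. This gives bounded functions $\tilde\ell_j$ with $\mathbb E\tilde\ell_j(y+\sigma\xi)=\bar\ell_j(y)$. For every $\iota\in\mathcal F_r$ and $h\in\mathcal H_p^\varepsilon$, the mean of $\tilde\ell_{\iota(Z)}(Y)$ is within $\delta$ of the risk. The learner minimizes its empirical mean over $\mathcal F_r$.

*Step 3: estimation.* Polynomials of degree at most $k$ form a space of dimension $D=\binom{p+k}{k}$. By Sauer's lemma, $\mathcal F_r$ has at most $r^{2^r}(en/D)^{rD}$ restrictions to $n\ge D$ points. Symmetrization and Massart's finite-class bound show that the expected uniform deviation is
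$$O\Big(\sqrt{(D/n)\log(en/D)}\Big),$$
with a constant independent of $p$ and $h$. It tends to zero because $n\gg p^k$. The expected risk of ERM is thus at most $V_k+3\delta+o(1)$, uniformly on the class. Since $\delta$ is arbitrary, (i) follows.

For the squared loss, we may instead take $\tilde\ell_j=\ell_j-d\sigma^2$. After removing the common term $|Y|^2$, these functions have a square-integrable envelope, and the same deviation bound applies. □

### C.4 Proof of the Learning Curve

*Proof of Theorem 4.1.* We bound the variational problem from above and then construct maps that attain the bound.

*Upper bound.* If $O_1,O_2$ have operator norm at most one, so does $[\cos\theta\,O_1,\ \sin\theta\,O_2]$. By duality,
$$\|[J_1,J_2]\|_*\ge\cos\theta\,\|J_1\|_*+\sin\theta\,\|J_2\|_*.$$
The matrices $[\nabla_xG,\sqrt{k+1}\,\nabla_{x'}G]$ and $[\nabla G,\sqrt k\,\nabla_{x'}G]$ have the same nonzero singular values. Take expectations, apply Lemma A.1 to $G$ and to each $G(x,\cdot)$, and optimize over $\theta\in[0,\pi/2]$. This gives
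$$\mathcal C_k(G)^2\ge\mathcal W(\nu^G)^2+k\big(\mathbb E\mathcal W(\nu_X^G)\big)^2.\tag{C.2}$$
Concavity also gives $\mathbb E\mathcal W(\nu^G_X)\le\mathcal W(\nu^G)$. Along any sequence of $\varepsilon$-admissible maps with $\varepsilon\to0$, it follows that
$$\limsup\mathbb E\mathcal W(\nu_X^G)\le s_k(\nu)\mathcal W(\nu).\tag{C.3}$$

*Construction.* Let $\nabla\phi$ push $\gamma_d$ to $\nu$, with $\phi$ convex. The gradients $T_\eta$ of the Moreau envelopes of $\phi$ are Lipschitz convex gradients. They are dominated by $|\nabla\phi|$ and converge to $\nabla\phi$ almost everywhere, hence in $L^2(\gamma_d)$. With $s=s_k(\nu)$, set
$$G_\eta(x,x')=T_\eta\big(\sqrt{1-s^2}\,x+sx'\big).$$
Its law $\nu_\eta$ tends to $\nu$. Since $\nabla T_\eta\succeq0$, and each $G_\eta(x,\cdot)$ is a convex gradient, (A.3) gives
$$\mathcal C_k(G_\eta)=\sqrt{1+ks^2}\,\mathcal W(\nu_\eta),\qquad\mathbb E\mathcal W(\nu_X^{G_\eta})=s\,\mathcal W(\nu_\eta).$$
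The limiting cost is at most $R$. This proves feasibility and, with (C.3), part (ii). If $k<k^\star(\nu)$, then $s=1$ and $G_\eta$ does not depend on $x$. This proves (i).

*Log loss.* For this loss,
$$U(\nu^G)-\mathbb EU(\nu^G_X)=I\big(X;\,G(X,X')+\sigma\xi\big).$$
For $G_\eta$, data processing bounds the right side by $I(X;\sqrt{1-s^2}X+sX')=d\log(1/s)$. This proves the upper bound in (iii).

Suppose that $\mathcal I_k(\nu)=0$. Then the mutual information tends to zero along some sequence of $\varepsilon$-admissible maps with $\varepsilon\to0$. By Pinsker's inequality, $\nu_X^G*N(0,\sigma^2I)$ tends to $\nu*N(0,\sigma^2I)$ weakly in probability.

The set $\{\mu:m_2(\mu)\le M\}$ is weakly compact. On it, Gaussian convolution is continuous and injective, so it has a continuous inverse. The function $\mathcal W$ is also weakly continuous there, since Hölder's inequality makes it Lipschitz in $W_{3/2}$.

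By Markov's inequality, $\nu_X^G$ lies in this set with probability $1-O(1/M)$. Hence $\mathcal W(\nu_X^G)\to\mathcal W(\nu)$ in probability. Fatou's lemma and (C.3) force $s_k(\nu)=1$, that is, $k<k^\star(\nu)$. Together with (i), this proves (iii). □

### C.5 Proof of the Optimality of Isotropic Gaussian Predictions

*Proof of Theorem 4.2.* Equation (4.1) is (2.2) with $m_2(\nu)=d$. Thus $\mathcal W(\nu)\le d$, with equality only for $\gamma_d$. This proves (ii) and the minimality in (i). If $\nu\ne\gamma_d$, then $R^2/\mathcal W(\nu)^2\ge R^2/d^2+1$ for large $R$, which proves the uniqueness in (i).

For (iii), note that $\mathcal W(\mu*N(0,\sigma^2I))\le\mathcal W(\mu)+\sigma d$. By (A.4), the log loss satisfies
$$U(\mu)\le d\log\Big(1+\frac{\mathcal W(\mu)}{\sigma d}\Big).$$
Jensen's inequality and (C.3) give $V_k(\gamma_d,R)\le d\log(1+s_k(\gamma_d)/\sigma)$. Also,
$$U(\gamma_d)=\tfrac d2\log(1+\sigma^{-2})\ge d\log(1/\sigma).$$
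Subtracting gives the lower bound on $\mathcal I_k(\gamma_d)$. The comparison with $\nu$ follows from Theorem 4.1(iii). □

### C.6 Proof for the Squared Loss

*Proof of Proposition 4.4.* For (i), let $G_{\ge2}$ be the part of $G$ in the chaoses of degree at least two. The Hermite expansion, and the Poincaré inequality in $x'$, give
$$\mathcal C_k(G)^2=\mathbb E\|\nabla G\|_F^2+k\,\mathbb E\|\nabla_{x'}G\|_F^2\ge\mathrm{Var}\,G+\|G_{\ge2}\|_{L^2}^2+k\,\mathbb E\,\mathrm{Var}(G\mid X).$$
The affine part of $G$ is Gaussian, so $\|G_{\ge2}\|_{L^2}\ge\Delta(\nu^G)$. Letting $\varepsilon\to0$ proves the bound.

For $\nu=N(m,\Sigma)$, take $G=m+\Sigma^{1/2}(\sqrt{1-s^2}\,x+sx')$. Its squared cost is $\tau(1+ks^2)$ and its conditional variance is $\tau s^2$. The largest allowed $s\le1$ attains the bound. The last assertion follows because the Gaussian laws form a closed set.

For (ii), let $\varphi$ and $\Phi$ be the standard normal density and distribution function. A law on $\{\pm1\}$ with mass $v$ at $1$ has variance $4v(1-v)$ and maximal correlation $2\varphi(\Phi^{-1}(v))$. Pisier's inequality for half-lines [19] states that
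$$2v(1-v)\le\sqrt{\pi/2}\;\varphi(\Phi^{-1}(v)).$$
So $\mathrm{Var}\le\sqrt{\pi/2}\,\mathcal W$ on these laws. An $\varepsilon$-admissible $G$ is within $\varepsilon$ of $\mathrm{sign}\,G$ in $L^2$. Continuity and (C.3) now give $V_k\le R\sqrt{\pi/(2k)}$.

For $\gamma_1$, hide only the signs of large predictions:
$$G(x,x')=\begin{cases}x,&|x|\le t,\\ |x|\,\mathrm{sign}(x'),&|x|>t.\end{cases}$$
This map has law $\gamma_1$, and
$$\mathbb E\,\mathrm{Var}(G\mid X)=\mathbb E[X^2\mathbf 1_{|X|>t}]\ge2t\varphi(t).$$
Replace the jumps by thin linear ramps, and truncate at a high level. These Lipschitz maps converge to $G$ in $L^2$. In the limit, $\mathbb E|\partial_xG|\le1+4t\varphi(t)$ and $\mathbb E|\partial_{x'}G|\le4\varphi(0)\varphi(t)\le2\varphi(t)$. The limiting cost is therefore at most
$$1+\big(4t+2\sqrt{k+1}\big)\varphi(t).$$
For large $k$, choose $t$ with $\varphi(t)=(R-1)/(3\sqrt{k+1})$. Then $t\sim\sqrt{\log k}$, so the cost is at most $R$. Hence $V_k(\gamma_1,R)\ge2t\varphi(t)\ge c_R\sqrt{(\log k)/k}$. □
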